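# The optimal second order rate for estimating a lagged bivariate distribution function under negative association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far any estimator of $F_k(x,y)=P(X_1\le x,X_{k+1}\le y)$, at a fixed point, can improve on the variance bound that negative association gives for the histogram estimator. The sequence is strictly stationary and negatively associated. Joint distribution functions of up to four terms have $s\ge2$ bounded derivatives, and $\partial F_k/\partial x$ is bounded below at the point, with bounds that independent standard normal variables satisfy strictly. The largest reduction of $n$ times the mean square error that can be guaranteed over this class has exact order $n^{-1/(s+1)}$. For $s=2$ it is attained by kernel smoothing with a bandwidth of order $n^{-1/3}$. For $s\ge3$ it is attained with two bandwidths, and it is smaller than the order $n^{-1/(2s-1)}$ available when the dependence has a fixed finite range. The lower bound on the risk also holds under negative superadditive dependence, where it is sharp for the marginal distribution function.

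**Keywords:** Bivariate distribution function; kernel estimation; negative association; negative superadditive dependence; second order minimax risk

**MSC:** Primary 62G05; Secondary 62G20, 60E15

## 1. Introduction

Smoothing an empirical distribution function usually changes its mean square error (MSE) only at the second order. For independent data this effect was studied by Azzalini (1981), Reiss (1981) and Falk (1983), and the second order minimax theory is due to Golubev and Levit (1996). If the distribution function has $s$ derivatives, higher order kernels reduce $n\,\mathrm{MSE}$ by an amount of order $n^{-1/(2s-1)}$. We study the corresponding question for the lagged pairs of a negatively dependent sequence.

A sequence is negatively associated (NA) if
$$\operatorname{Cov}\big(f(X_i,i\in S),\,g(X_j,j\in S')\big)\le0$$
for all disjoint finite sets $S,S'$ and all bounded coordinatewise nondecreasing $f,g$ (Joag-Dev and Proschan 1983). It is negatively superadditive dependent (NSD) if
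$$Ef(X_1,\dots,X_n)\le Ef(X_1^*,\dots,X_n^*) \tag{1.1}$$
whenever $f(\mathbf u\vee \mathbf v)+f(\mathbf u\wedge \mathbf v)\ge f(\mathbf u)+f(\mathbf v)$ for all $\mathbf u,\mathbf v$ and the expectations exist. Here the $X_i^*$ are independent, with the same marginals as the $X_i$ (Hu 2000). NA implies NSD (Christofides and Vaggelatou 2004).

The histogram and kernel estimators of $F_k$ are
$$\tilde F_k(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}I_i,\qquad I_i=I(X_i\le x,\ X_{i+k}\le y), \tag{1.2}$$
$$\hat F_k(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}U\Big(\frac{x-X_i}{h},\frac{y-X_{i+k}}{h}\Big), \tag{1.3}$$
where $U$ is a bivariate distribution function. Azevedo and Oliveira (2000) and Henriques and Oliveira (2003) studied them under association, and Jabbari and Azarnoosh (2006) and Jabbari (2009) under NA. Kheyri et al. (2020) considered NSD sequences with twice differentiable distribution functions. They balanced terms of orders $h$ and $nh^4$ in the normalized MSE and recommended $h$ of order $n^{-1/3}$. Their simulations favor smoothing, as do those of Ba et al. (2026) for a univariate problem. These works analyze particular estimators. We know of no earlier second order lower bound for arbitrary estimators of $F_k$ under negative dependence.

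We prove such a bound, and attain its order, for the smooth stationary NA classes specified in Section 2. With two derivatives, the bandwidth $n^{-1/3}$ gives the best order of improvement available to any estimator. With $s$ derivatives the best order is $n^{-1/(s+1)}$, so the classical exponent $1/(2s-1)$ fails for every $s\ge3$.

Section 2 contains the assumptions and the upper bounds on the MSE. A least favorable family of NA sequences is constructed in Section 3. The lower bound, which is the main result, is proved in Section 4, together with its consequences for NSD sequences.

## 2. The mean square error

Fix integers $k\ge1$, $s\ge2$ and a point $(x,y)\in\mathbb R^2$. Let $\mathcal P_s$ be the class of laws satisfying the following assumptions.

**B1** The sequence is strictly stationary and NA.

**B2** The joint distribution function of any four or fewer distinct terms has continuous partial derivatives of orders $1,\dots,s$, bounded in absolute value by $\gamma_1$.

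**B3** $\partial_1F_k(x,y)\ge\gamma_0$.

The constants $\gamma_0,\gamma_1>0$ are arbitrary, except that an independent standard normal sequence must satisfy B2 with some smaller constant and B3 with some larger one.

The benchmark is
$$\sigma^2(P)=\operatorname{Var}(I_1)+2\operatorname{Cov}(I_1,I_{k+1}).$$
All other covariances of the $I_i$ are nonpositive under NA. Hence, uniformly on $\mathcal P_s$,
$$n\,\mathrm{MSE}\big(\tilde F_k(x,y)\big)\le\sigma^2(P)+O(1/n). \tag{2.1}$$
The best guaranteed gain over this bound is
$$G_n(\mathcal P)=\sup_{\hat F}\ \inf_{P\in\mathcal P}\Big\{\sigma^2(P)-nE_P\big(\hat F-F_k(x,y)\big)^2\Big\},$$
where $\hat F$ ranges over all measurable functions of $X_1,\dots,X_n$.

**Remark 1.** For $s=2$, B2 is a uniform version of the smoothness assumptions of Kheyri et al. (2020). We do not use their condition A4 or the exponential inequality based on it. That condition requires each centered summand of (1.3) to be $O(h^2)$. The summand tends almost surely to $I_i-F_k(x,y)$, so A4 fails wherever $0<F_k(x,y)<1$.

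For a finite signed measure $K$ on $\mathbb R$, with total variation $\|K\|$, put
$$\hat F_K=\int\tilde F_k(x+t,y)\,K(dt)=\frac1{n-k}\sum_{i=1}^{n-k}\psi_i,\qquad \psi_i=K\big([X_i-x,\infty)\big)\,I(X_{i+k}\le y).$$
Let $\sigma^2(P,K)=\operatorname{Var}\psi_1+2\operatorname{Cov}(\psi_1,\psi_{k+1})$. If $K\ge0$ and $|i-j|\notin\{0,k\}$, then $\psi_i$ and $\psi_j$ are nonincreasing functions of disjoint sets of variables. Therefore
$$n\operatorname{Var}\hat F_K\le\sigma^2(P,K)+C\|K\|^2/n\le C'\|K\|^2\qquad(K\ge0). \tag{2.2}$$

**Lemma 2.1.** *Let $\kappa$ be an even function with $\int\kappa=1$ and $\int(1+t^2)|\kappa|<\infty$. Suppose that*
$$\kappa_1=\int|t|\kappa(t)\,dt\ge0,\qquad \kappa_2=\tfrac12\iint|t-t'|\kappa(t)\kappa(t')\,dt\,dt'>0 .$$
*If $K_h$ has density $\kappa(t/h)/h$ and $0<h\le1$, then uniformly on $\mathcal P_s$,*
$$\sigma^2(P,K_h)\le\sigma^2(P)-\gamma_0\kappa_2h+Ch^2 .$$

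*Proof.* Taylor's formula gives $E\psi_1=F_k(x,y)+O(h^2)$. Since $t\wedge t'=(t+t'-|t-t'|)/2$, it also gives
$$E\psi_1^2=\iint F_k\big(x+h(t\wedge t'),y\big)\kappa(t)\kappa(t')\,dt\,dt'=F_k(x,y)-\kappa_2h\,\partial_1F_k(x,y)+O(h^2).$$
Let $F^{(3)}$ be the distribution function of $(X_1,X_{k+1},X_{2k+1})$. Then
$$E\psi_1\psi_{k+1}=\iint F^{(3)}\big(x+ht,(x+ht')\wedge y,y\big)\kappa(t)\kappa(t')\,dt\,dt'.$$
If $x\ne y$, the second argument is $x\wedge y+ht'I(x<y)+O(h^2t'^2)$, so the integral is $EI_1I_{k+1}+O(h^2)$. If $x=y$, there is the additional term $-\frac12\kappa_1h\,\partial_2F^{(3)}(x,x,x)$, which is nonpositive. □

Inequality (2.2) need not hold for signed kernels. We therefore cancel the bias with a signed measure of very small mass, spread over a second and much larger bandwidth. Bias reduction by combining bandwidths goes back to Schucany and Sommers (1977). Here the two scales are $h$ and $\sqrt h$.

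**Proposition 2.1.** *There is $C$ such that $G_n(\mathcal P_s)\ge C^{-1}n^{-1/(s+1)}$ for all large $n$.*

*Proof.* Let $K_h$ be the uniform law on $[-h,h]$, and let $H=D\sqrt h$ with $D\ge1$. Let $\mu$ put mass $c_j$ at $jH$ for $0\le j<s$, where
$$\sum_jc_j=0,\qquad \sum_jc_j\,j^r=-H^{-r}\int t^rK_h(dt)\quad(1\le r<s).$$
This is a Vandermonde system whose right side vanishes for $r=1$. Thus $\|\mu\|\le C(h/H)^2=Ch/D^2$.

The measure $K=K_h+\mu$ has mass one, and its moments of orders $1,\dots,s-1$ vanish. Hence
$$|E\hat F_K-F_k(x,y)|\le C\big(h^s+\|\mu\|H^s\big)\le C_Dh^{1+s/2}.$$
Applying (2.2) to the positive and negative parts of $\mu$ gives $(n\operatorname{Var}\hat F_\mu)^{1/2}\le Ch/D^2$. By the triangle inequality for standard deviations, (2.2) and Lemma 2.1,
$$n\,\mathrm{MSE}(\hat F_K)\le\sigma^2(P)-\gamma_0\kappa_2h+Ch/D^2+C_D^2nh^{s+2}+C(h^2+n^{-1}).$$
Choose $D$ with $C/D^2\le\gamma_0\kappa_2/4$. Then choose $h$ with $C_D^2nh^{s+1}=\gamma_0\kappa_2/4$. □

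For $s=2$ we have $\mu=0$. The estimator is then (1.3), with smoothing in the first coordinate only and $h$ of order $n^{-1/3}$.

For comparison, the classical order is attainable when the range of dependence is bounded.

**Proposition 2.2.** *Fix $m$, and let $\mathcal P_{s,m}$ consist of the $m$-dependent members of $\mathcal P_s$. There is $C_m$ such that $G_n(\mathcal P_{s,m})\ge C_m^{-1}n^{-1/(2s-1)}$ for all large $n$.*

*Proof.* We use a flat-top kernel, as in Berg and Politis (2009). Let the Fourier transform $\hat\kappa$ be smooth, even, compactly supported, $[0,1]$-valued and equal to one near zero. All moments of $\kappa$ of positive integer order vanish, so the bias of $\hat F_{K_h}$ is $O(h^s)$. The identity $|t|=\pi^{-1}\int(1-\cos ut)u^{-2}du$ gives
$$\kappa_1=\frac1\pi\int\frac{1-\hat\kappa(u)}{u^2}\,du>0,\qquad \kappa_2=\frac1{2\pi}\int\frac{1-\hat\kappa(u)^2}{u^2}\,du>0 .$$
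For $j\ge1$ with $j\ne k$, B1 and B2 give
$$\operatorname{Cov}(\psi_1,\psi_{1+j})=\operatorname{Cov}(I_1,I_{1+j})+O(h^2)\le Ch^2.$$
These covariances vanish for $j>m+k$. By Lemma 2.1,
$$n\,\mathrm{MSE}(\hat F_{K_h})\le\sigma^2(P)-\gamma_0\kappa_2h+C_m(h^2+n^{-1}+nh^{2s}).$$
Take $h$ to be a small multiple of $n^{-1/(2s-1)}$. □

## 3. A least favorable family

In this section $k=1$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $Z=(Z_i)$ for an independent standard normal sequence. Let $\sigma_0^2$ be the value of $\sigma^2(P)$ for $Z$. It is positive, because the overlapping covariance is nonnegative under independence. Put
$$h=n^{-1/(s+1)},\qquad \delta=c\,h^{s/2},\qquad L=\lceil\delta^{-2}\rceil,$$
where $c\in(0,1]$ will be chosen in Section 4. The parameter satisfies $|\theta|\le\delta\le h$. All statements are for large $n$, and the constants in this section do not depend on $n$, $\theta$ or $c$.

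We first move a Gaussian sequence for time $\theta$ along a vector field $-(A+B)$ whose score is essentially $\sum(I_i-EI_i)$. The part $B$ is smooth, but $A$ has kinks. We then estimate $\theta$ from the preceding terms and use the estimate to undo $A$. This feedback does not involve $\theta$, so it adds no information. To preserve NA it must have one sign, so we add a smooth function $\rho\ge|A|$. The function $\rho$ can be $O(h)$ at $x$ and $y$ while varying only on the scale $\sqrt h$. This allows $\theta$ to be as large as $h^{s/2}$.

### 3.1. Construction

Let $d(t)$ be the distance from $t$ to $\{x,y\}$. For a field $a=(a_1,a_2)$ on the $(u,v)$-plane, let
$$\mathcal Da=\partial_ua_1-ua_1+\partial_va_2-va_2 .$$

**Lemma 3.1.** *There is $C_0=C_0(x,y)$ with the following property. Fix a sufficiently small $\eta>0$ and put $\lambda=\min(\eta,d)$. For small $h$ there are smooth fields $a,b$, bounded together with each of their derivatives, such that:*

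*(i) $b$ does not depend on $h$, and $a$ and its first derivatives are bounded uniformly in $h$;*

*(ii) $|a_1(u,v)|\le C_0(\lambda(u)+h)$ and $|a_2(u,v)|\le C_0(\lambda(v)+h)$;*

*(iii) $\mathcal D(a+b)=I(u\le x,v\le y)-\Phi(x)\Phi(y)+\mathcal E$, where $\mathcal E$ is bounded uniformly in $h$ and $E|\mathcal E(Z_0,Z_1)|=O(h)$.*

*Proof.* Take $\eta\le1/2$, and also $\eta\le|x-y|/2$ if $x\ne y$. Let $\chi$ be smooth, $[0,1]$-valued, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $z\in\{x,y\}$ put
$$q_z(t)=\chi\Big(\frac{t-z}\eta\Big)\big(\Phi(z)-\Phi(t)\big)_+,\qquad \dot q_z=q_z'/\varphi,\qquad g_z(t)=I(t\le z)+\dot q_z(t).$$
With $g_z(z)=0$, the function $g_z$ is smooth. It equals one for $t\le z-\eta$ and zero for $t\ge z-\eta/2$, and $\int g_z\varphi=\Phi(z)$. Both $\dot q_z$ and $g_z$ are bounded independently of $\eta$.

Let $\underline q=\min(q_x(u),q_y(v))$ and
$$a_1^0=\frac{-q_x(u)g_y(v)+\underline q\,\dot q_y(v)}{\varphi(u)},\qquad a_2^0=\frac{-q_y(v)g_x(u)+\underline q\,\dot q_x(u)}{\varphi(v)} .$$
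These functions are bounded and Lipschitz, since $\underline q$ vanishes where $\dot q_x$ or $\dot q_y$ jumps. The function $a_1^0$ vanishes unless $x-\eta\le u\le x$, and there $|a_1^0|\le C_0(x-u)=C_0\lambda(u)$. Similarly $|a_2^0|\le C_0\lambda(v)$.

Almost everywhere on $\{q_x(u)=q_y(v)\}$, both $q_x'(u)$ and $q_y'(v)$ vanish. Hence, almost everywhere,
$$\mathcal Da^0=-\dot q_xg_y-\dot q_yg_x+\dot q_x\dot q_y=I(u\le x,v\le y)-g_x(u)g_y(v).$$

Next let $\Psi_z(t)=\varphi(t)^{-1}\int_{-\infty}^t(g_z-\Phi(z))\varphi$. In each tail this is a multiple of the Mills ratio $\int_0^\infty e^{-|t|u-u^2/2}du$, so it is bounded with all its derivatives. The field
$$b=\big(\Phi(y)\Psi_x(u),\ g_x(u)\Psi_y(v)\big)$$
satisfies $\mathcal Db=g_x(u)g_y(v)-\Phi(x)\Phi(y)$.

Finally, let $a$ be the convolution of $a^0$ with a smooth probability density supported in the disc of radius $h$. Then (i) and (ii) hold. The ordinary divergence of $a^0$ is the indicator of the quadrant plus a Lipschitz function. So $\mathcal Da-\mathcal Da^0$ is bounded, and is $O(h)$ at distance more than $h$ from the boundary of the quadrant. This gives (iii). □

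Put $\nu_0=\varphi(x)\Phi(y)+\Phi(x)\varphi(y)$, so that $0<\nu_0<1$. Fix $\eta$ as in the lemma with $C_0\eta\le\nu_0/20$. For a sequence $w=(w_i)_{i\in\mathbb Z}$ of at most polynomial growth, define
$$A_i(w)=a_1(w_i,w_{i+1})+a_2(w_{i-1},w_i).$$
Define $B_i$ from $b$ in the same way, and let $V=A+B$.

**The dominating function.** Let
$$\omega(t)=\prod_{z\in\{x,y\}}\frac{(t-z)^2}{h+(t-z)^2},\qquad \rho=C_0\big(2h/\eta+4\eta\,\omega\big),$$
with only one factor if $x=y$. We have $\frac14\min(1,d^2/h)\le\omega\le\min(1,d^2/h)$ and $d\le h/\eta+\eta d^2/h$. Thus $\lambda\le h/\eta+4\eta\omega$, and
$$C_0(\lambda+2h)\le\rho\le C(h+d^2/h),\qquad |\rho^{(j)}|\le C_jh^{-j/2},\qquad \sup|A_i|+\sup\rho\le0.3\,\nu_0. \tag{3.1}$$

**The flow.** Let $Y=Y^\theta(w)$ solve $\partial_\theta Y=-V(Y)$ with $Y^0=w$. The field $V$ is bounded and smooth on $w+\ell^\infty$, and its Lipschitz constant does not depend on $h$. So the flow exists, and
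$$Y_i=w_i-\theta V_i(w)+O(\theta^2) \tag{3.2}$$
uniformly in $i$ and $w$.

Gradients are always taken in $w$. The Jacobian $J$ of the flow satisfies $\partial_\theta J=-DV(Y)J$. The norm $\sup_i\sum_l2^{|l-i|}|J_{il}|$ is submultiplicative, and the tridiagonal matrices $DV$ and $DA$ are bounded in it. By Gronwall's inequality, $J-\mathrm{Id}$ has norm $O(h)$. Hence there is $C_1$ such that, for all $w$ and all $|z|\le h$, the vector $\mathbf u=\nabla Y_i+z\nabla[A_i(Y)]$ satisfies
$$\sum_l2^{|l-i|}\,\big|\mathbf u(l)-I(l=i)\big|\le C_1h. \tag{3.3}$$

**The Gaussian input.** Put $\varepsilon=6C_1h$. Let $W$ be the centered stationary Gaussian sequence with covariance matrix
$$\Sigma_{ii}=1,\qquad \Sigma_{ij}=-\varepsilon2^{-|i-j|}\quad(i\ne j).$$
In operator norm, $\Sigma=\mathrm{Id}+O(h)$. Let $\nu=EV_0(W)$. Integration by parts and Lemma 3.1(iii) give
$$EV_0(Z)=-E\big[(Z_0+Z_1)\,\mathcal D(a+b)(Z_0,Z_1)\big]=\nu_0+o(1),$$
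so $\nu=\nu_0+o(1)$.

**The feedback.** Let
$$p_m=\frac{\min\{1,(2/3)^{m-L}\}}{L+2}\quad(m\ge1),\qquad M_i=-\frac1\nu\sum_{m\ge1}p_mY_{i-m}.$$
The weights are nonincreasing, sum to one, and satisfy $p_m\le\delta^2$ and $p_m\le(3/2)^{|m-r|}p_r$.

If $s\ge3$, let $\zeta$ be a smooth odd function with $0\le\zeta'\le1$, $|\zeta|\le h$, and $\zeta(t)=t$ for $|t|\le h/2$. If $s=2$, let $\zeta=0$. Define $T_i=T_i(w)$ by
$$T_i-\zeta(M_i)\rho(T_i)=Y_i+\zeta(M_i)A_i(Y). \tag{3.4}$$
Since $|\zeta(M_i)\rho'|=O(\sqrt h)$, the left side is strictly increasing in $T_i$, and there is a unique solution. By (3.1), $|T_i-Y_i|\le h$.

Finally, let $(N_i)$ be independent standard normal variables, independent of $W$, and set
$$X_i=T_i(W)+hN_i .$$
This sequence is strictly stationary. Denote its law by $P_\theta$.

### 3.2. Negative association

We use the Gaussian covariance identity (see Houdré, Pérez-Abreu and Surgailis 1998). For smooth $f,g$ with bounded gradients and an independent copy $W'$ of $W$,
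$$\operatorname{Cov}\big(f(W),g(W)\big)=\int_0^1E\big\langle\nabla f(W),\ \Sigma\,\nabla g\big(tW+\sqrt{1-t^2}\,W'\big)\big\rangle\,dt. \tag{3.5}$$
In particular, $\operatorname{Var}f(W)\le\|\Sigma\|\,E|\nabla f(W)|^2$. The gradients used below are dominated by exponentially decaying sequences. So this identity, and Gaussian integration by parts, extend from finite dimension by setting distant coordinates to zero and passing to the limit. Proving association by Gaussian interpolation is an idea of Pitt (1982) and of Joag-Dev, Perlman and Pitt (1983).

**Lemma 3.2.** *The law $P_\theta$ is NA.*

*Proof.* Averaging over the $N_i$ turns bounded nondecreasing functions of disjoint sets of $X_i$ into smooth nondecreasing functions of the corresponding $T_i$, with the same covariance. By (3.5) and the chain rule, it suffices to show that
$$\langle\nabla T_i(w),\Sigma\nabla T_j(w')\rangle\le0\qquad\text{for all }i>j\text{ and all }w,w'. \tag{3.6}$$
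Differentiating (3.4) gives
$$\big(1-\zeta(M_i)\rho'(T_i)\big)\nabla T_i=\mathbf u_i-\alpha_i\sum_mp_m\mathbf v_{i-m}, \tag{3.7}$$
where
$$\mathbf v_i=\nabla Y_i,\qquad \mathbf u_i=\nabla Y_i+\zeta(M_i)\nabla[A_i(Y)],\qquad \alpha_i=\frac{\zeta'(M_i)}{\nu}\big(A_i(Y)+\rho(T_i)\big).$$
Each of the two summands of $A_i$ is bounded as in Lemma 3.1(ii). We may take $C_0$ in that lemma to be twice the constant found in its proof, and we do so throughout. Then $|A_i(w)|\le C_0(\lambda(w_i)+h)$. Since $|T_i-Y_i|\le h$, (3.1) gives $\rho(T_i)\ge|A_i(Y)|$. Thus $0\le\alpha_i\le1/3$.

Suppose that $\mathbf u$ and $\mathbf u'$ satisfy (3.3) at $i$ and $j$, respectively. Since $|\Sigma_{ll'}|\le2^{-|i-j|}2^{|l-i|}2^{|l'-j|}$,
$$\big|\langle\mathbf u,\Sigma\mathbf u'\rangle-\Sigma_{ij}\big|\le\big((1+C_1h)^2-1\big)2^{-|i-j|}\le\tfrac12\varepsilon2^{-|i-j|}.$$
So this inner product lies in $[1-\varepsilon/2,1+\varepsilon/2]$ if $i=j$. Otherwise it lies between $-\frac32\varepsilon2^{-|i-j|}$ and $-\frac12\varepsilon2^{-|i-j|}$.

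Put $r=i-j\ge1$, and mark quantities evaluated at $w'$ with primes. Up to a positive factor, the left side of (3.6) is the sum of four terms:
$$\begin{aligned}
\langle\mathbf u_i,\Sigma\mathbf u_j'\rangle&\le-\tfrac12\varepsilon2^{-r},\\
-\alpha_j'\sum_mp_m\langle\mathbf u_i,\Sigma\mathbf v'_{j-m}\rangle&\le\tfrac12\varepsilon2^{-r},\\
-\alpha_i\sum_mp_m\langle\mathbf v_{i-m},\Sigma\mathbf u_j'\rangle&\le-\alpha_ip_r\Big(1-\tfrac\varepsilon2-\tfrac32\varepsilon\sum_{m\ne r}(3/4)^{|m-r|}\Big)\le-\alpha_ip_r(1-10\varepsilon),\\
\alpha_i\alpha_j'\sum_{m,l}p_mp_l\langle\mathbf v_{i-m},\Sigma\mathbf v'_{j-l}\rangle&\le\tfrac13\alpha_i\big(1+\tfrac\varepsilon2\big)\sum_lp_{r+l}p_l\le\tfrac13\alpha_ip_r\big(1+\tfrac\varepsilon2\big).
\end{aligned}$$
Their sum is nonpositive once $\varepsilon\le1/20$. □

### 3.3. The distribution functions

Let $S$ be a set of at most four integers and let $t\in\mathbb R^S$. For a field $Q=(Q_i)$ define
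$$\Gamma[Q](t)=\sum_{i\in S}\varphi(t_i)\,E\big[Q_i(W)\,I(W_l\le t_l,\ l\in S\setminus\{i\})\ \big|\ W_i=t_i\big].$$
We also write $\rho$ for the field with components $\rho(w_i)$.

**Lemma 3.3.** *Let $Q=V$ if $s=2$, and $Q=V-(A+\rho)=B-\rho$ if $s\ge3$. Uniformly in $S$, $t$ and $\theta$,*
$$P(T_S\le t)=P(W_S\le t)+\theta\,\Gamma[Q](t)+O(\delta^2).$$

*Proof.* By (3.4), $T_i\le t_i$ if and only if $W_i\le t_i+\Delta_i$, where
$$\Delta_i=W_i-Y_i-\zeta(M_i)\big(A_i(Y)+\rho(t_i)\big)=O(h).$$

*Step 1: freezing the feedback.* Let $\mathcal G=\sigma(W_l,\ l\notin S)$. For $i\in S$, let $M_i^*$ be the value of $M_i$ when $W_S$ is replaced by zero. Define the $\mathcal G$-measurable variables
$$z_i=\zeta(M_i^*),\qquad \xi_i=-\frac1\nu\sum_{m:\,i-m\notin S}p_mW_{i-m},\qquad \beta=\delta+\sum_{i\in S}|z_i|\le5h .$$
The variable $\xi_i$ is centered normal with variance $O(\delta^2)$, and $M_i^*=\xi_i+O(\delta)$. Hence $E|M_i^*|^4$ and $E\beta^4$ are $O(\delta^4)$. By (3.3), every partial derivative of $M_i$ is $O(\delta^2)$, so $|M_i-M_i^*|\le C\delta^2|W_S|$.

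Put
$$\Delta_i^0=\theta V_i(W)-z_i\big(A_i(W)+\rho(t_i)\big).$$
As a function of $W_S$, this is bounded by $C\beta$ and is $C\beta$-Lipschitz. By (3.2),
$$|\Delta_i-\Delta_i^0|\le C\beta^2(1+|W_S|).$$

*Step 2: first order expansion.* Given $\mathcal G$, the vector $W_S$ is normal with covariance $\mathrm{Id}+O(h)$ and a mean $\bar W$ satisfying $E|\bar W|^2\le4$. Its conditional density $f$ obeys
$$f(w)+|\nabla f(w)|\le Ce^{-|w-\bar W|^2/4}. \tag{3.8}$$
Let $\Delta_i^1$ be $\Delta_i^0$ with $W_i$ replaced by $t_i$. If exactly one of the events $\{W_i\le t_i+\Delta_i\}$ and $\{W_i\le t_i+\Delta_i^1\}$ occurs, then $|W_i-t_i|\le\min\{1,C\beta(1+|W_S|)\}$. Consequently,
$$|W_i-t_i-\Delta_i^1|\le|\Delta_i-\Delta_i^1|\le C\beta^2(1+|W_S|).$$
Integrating first in $W_i$ and using (3.8), we see that this has conditional probability at most $C\beta^2(1+|\bar W|)$.

We may therefore replace $\Delta_i$ by $\Delta_i^1$ at a cost of $O(\delta^2)$. Write
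$$I(W_i\le t_i+\Delta_i^1)=I(W_i\le t_i)+J_i$$
and expand the product over $i\in S$. Each $J_i$ vanishes unless $|W_i-t_i|\le C\beta$, so terms with two or more factors $J_i$ have conditional expectation $O(\beta^2)$. In a term with one factor $J_i$, the variable $w_i$ is integrated from $t_i$ to $t_i+\Delta_i^1$. By (3.8), setting $w_i=t_i$ in the density costs $O(\beta^2)$. Taking expectations gives
$$P(T_S\le t)=P(W_S\le t)+\Gamma[\Delta^0](t)+O(\delta^2).$$
For $s=2$ we have $z_i=0$, and the proof is complete.

*Step 3: replacing $z_i$ by $\theta$ when $s\ge3$.* By (3.2) and Step 1,
$$M_i^*=\theta+\xi_i+\frac\theta\nu\sum_mp_m\big(V_{i-m}(W)-\nu\big)+O\big(\delta^2(1+|W_S|)\big).$$
The sum is centered, and by (3.5) its variance is at most $C\sum p_m^2\le C\delta^2$. Since $\delta^2\le h^3$, we also have
$$E|z_i-M_i^*|\le E\big[|M_i^*|\,I(|M_i^*|>h/2)\big]\le8h^{-3}E|M_i^*|^4=O(\delta^2).$$
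Thus $E|z_i-\theta-\xi_i|=O(\delta^2)$. This remainder is $\mathcal G$-measurable, and by (3.8) the integral of $f$ over $\{w_i=t_i\}$ is bounded. So the remainder contributes $O(\delta^2)$ to $\Gamma[\Delta^0]$.

It remains to treat $\xi_i$. It multiplies a bounded function of $W_{S'}$, where $S'=S\cup\{i-1,i+1\}$. Since $\operatorname{Cov}(\xi_i,W_l)=O(\delta^2)$ for all $l$, we have $|E(\xi_i\mid W_{S'})|\le C\delta^2|W_{S'}|$. The contribution of $\xi_i$ is therefore at most $C\delta^2\varphi(t_i)(1+|t_i|)=O(\delta^2)$. □

Below, $\|\cdot\|_{C^j}$ denotes the largest supremum norm of the partial derivatives of orders $0,\dots,j$.

**Lemma 3.4.** *Let $F_S^\theta$ be the distribution function of $X_S$ under $P_\theta$, and let $\tau(\theta)=P_\theta(X_0\le x,X_1\le y)$. Then:*

*(a) $\|F_S^\theta-\Phi^{\otimes S}\|_{C^s}\le C(h+c)$ whenever $|S|\le4$;*

*(b) $\sigma^2(P_\theta)=\sigma_0^2+O(h)$;*

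*(c) $\tau(\theta)=\tau_0+\tau_1\theta+O(\delta^2)$, where $\tau_0,\tau_1$ do not depend on $\theta$ and $\tau_1=\sigma_0^2+O(h)$.*

*Proof.* The function $F_S^\theta$ is the convolution of the expansion in Lemma 3.3 with the $N(0,h^2\mathrm{Id})$ density. The first term becomes a centered normal distribution function with covariance $\mathrm{Id}+O(h)$, which is within $O(h)$ of $\Phi^{\otimes S}$ in $C^s$. The convolved remainder has $C^s$ norm $O(\delta^2h^{-s})=O(c^2)$.

Each summand of $\Gamma[Q]$ integrates $Q_i$ against the normal density of $W_{S'}$, with $w_i=t_i$ and with upper limits $t_l$ for $l\in S\setminus\{i\}$. Hence $\|\Gamma[Q]\|_{C^j}\le C\|Q_0\|_{C^j}$. If $s\ge3$, (3.1) gives $\|\Gamma[B-\rho]\|_{C^s}=O(h^{-s/2})$. If $s=2$, then $\|\Gamma[V]\|_{C^1}=O(1)$, so after convolution its $C^2$ norm is $O(h^{-1})=O(h^{-s/2})$. Multiplying by $|\theta|\le ch^{s/2}$ proves (a).

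The same expansion gives $F_S^\theta=\Phi^{\otimes S}+O(h)$ in supremum norm, which proves (b).

For (c), take $S=\{0,1\}$. The slope is $\tau_1=E\,\Gamma[Q](x+hN_0,y+hN_1)$. Since $|A_i(w)|\le\rho(w_i)$,
$$|\Gamma[A+\rho](t)|\le C\big(\rho(t_0)+\rho(t_1)\big).$$
By (3.1), this contributes $O(h)$ to $\tau_1$. As $\Gamma[V]$ is Lipschitz, $\tau_1=\Gamma[V](x,y)+O(h)$.

Replacing $W$ by $Z$ changes $\Gamma[V]$ by $O(h)$. For $Z$, with $I_0=I(Z_0\le x,Z_1\le y)$, the fundamental theorem of calculus turns $\Gamma[V](x,y)$ into
$$E\Big[I_0\sum_{i=0}^1(\partial_iV_i-Z_iV_i)\Big]=E\Big[I_0\sum_{j=-1}^1\mathcal D(a+b)(Z_j,Z_{j+1})\Big]=\sigma_0^2+O(h).$$
The terms added in the first equality have mean zero in $Z_{-1}$ or in $Z_2$. The second equality follows from Lemma 3.1(iii). □

## 4. The optimal second order rate

We first bound the information about $\theta$ in the family of Section 3.

**Lemma 4.1.** *For each $\ell\le n$ there are centered random variables $\Lambda_\theta$ such that*
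$$\frac d{d\theta}Eg(X_1,\dots,X_\ell)=E\big[g(X_1,\dots,X_\ell)\Lambda_\theta\big]$$
*for all bounded measurable $g$, and*
$$E\Lambda_\theta^2\le(\ell+4L+1)(\sigma_0^2+Ch)+1 .$$

*Proof.* The sequence $T$ is a function of $Y$ that does not involve $\theta$. Also $Y^{\theta+\theta'}=Y^\theta\circ Y^{\theta'}$. Differentiating at $\theta'=0$ gives
$$\partial_\theta T_i=-\langle\nabla T_i,V(w)\rangle .$$
Let $V^\circ$ be obtained from $V$ by keeping only the contributions of the pairs $(w_j,w_{j+1})$ with $-2L\le j\le\ell+2L$. There are $\ell'=\ell+4L+1$ such pairs. For $1\le i\le\ell$, the components $V_l$ and $V_l^\circ$ agree when $|l-i|\le2L$. By (3.3) and (3.7),
$$|\partial_lT_i|\le C\Big(2^{-|l-i|}+\sum_mp_m2^{-|l-i+m|}\Big).$$
Splitting the sum at $m=3L/2$, we obtain
$$\partial_\theta T_i=-\langle\nabla T_i,V^\circ\rangle+R_i,\qquad |R_i|\le C(2/3)^{L/2}.$$

Put
$$\Lambda^\circ=\sum_l\big(\partial_lV_l^\circ(W)-(\Sigma^{-1}W)_lV_l^\circ(W)\big).$$
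Gaussian integration by parts (see Nualart 2006, Section 1.3) gives $E\langle\nabla f,V^\circ\rangle=-E[f\Lambda^\circ]$ and
$$E(\Lambda^\circ)^2=E\langle V^\circ,\Sigma^{-1}V^\circ\rangle+E\sum_{l,m}\partial_lV_m^\circ\,\partial_mV_l^\circ. \tag{4.1}$$
The function $\bar g(t)=Eg(t+hN)$ is smooth, and $\partial_i\bar g(t)=h^{-1}E[g(t+hN)N_i]$. Differentiating $E\bar g(T_1,\dots,T_\ell)$ therefore gives the stated identity, with
$$\Lambda_\theta=\Lambda^\circ+h^{-1}\sum_{i=1}^\ell R_iN_i .$$
The two summands are centered and orthogonal. The second has variance at most $Cnh^{-2}(2/3)^L\le1$.

In (4.1), replacing $\Sigma^{-1}$ by $\mathrm{Id}$ costs $O(\ell'h)$. There remain $O(\ell')$ uniformly bounded terms, each depending on at most four coordinates. So replacing $W$ by $Z$ costs another $O(\ell'h)$. By (4.1) for $Z$, the resulting expression is the second moment of
$$\sum_{j=-2L}^{\ell+2L}\mathcal D(a+b)(Z_j,Z_{j+1}).$$
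These summands are centered and 1-dependent. By Lemma 3.1(iii), the second moment is at most $\ell'(\sigma_0^2+Ch)$. □

**Proposition 4.1 (main result).** *Let $k\ge1$, $s\ge2$ and $(x,y)\in\mathbb R^2$, and let $\mathcal P_s$ be as in Section 2. There is $C$ such that, for all large $n$ and every estimator $\hat F$, some $P\in\mathcal P_s$ satisfies*
$$nE_P\big(\hat F-F_k(x,y)\big)^2\ge\sigma^2(P)-Cn^{-1/(s+1)}. \tag{4.2}$$
*Consequently, with a possibly larger $C$,*
$$C^{-1}n^{-1/(s+1)}\le G_n(\mathcal P_s)\le Cn^{-1/(s+1)} .$$

*Proof.* Interleave $k$ independent sequences with law $P_\theta$, one for each residue class modulo $k$. The result is strictly stationary. It is NA, because a union of independent NA families is NA (Joag-Dev and Proschan 1983).

Its joint distribution functions are products of those in Lemma 3.4(a). Since the independent normal sequence satisfies B2 and B3 with room to spare, we can fix $c$ so small that the interleaved law belongs to $\mathcal P_s$ for all $|\theta|\le\delta$ and all large $n$. For this law $F_k(x,y)=\tau(\theta)$, and the benchmark is $\sigma_0^2+O(h)$.

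From now on constants may depend on $c$. Note that
$$L\le2\delta^{-2}=2c^{-2}nh .$$
Each of the $k$ sequences supplies at most $\lceil n/k\rceil$ consecutive observations. Adding their independent variables from Lemma 4.1 gives a centered variable $\Lambda_\theta$ that satisfies the derivative identity for the whole sample, with
$$E\Lambda_\theta^2\le n(\sigma_0^2+Ch).$$

We finish with the van Trees argument (see Gill and Levit 1995). We may assume that $0\le\hat F\le1$. Take the prior density $\varpi(\theta)=\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$. It satisfies
$$\int|\varpi'|=2/\delta,\qquad \int\varpi'^2/\varpi=\pi^2/\delta^2=O(nh).$$
Integration by parts in $\theta$ and Lemma 3.4(c) give
$$\int E\Big[\big(\hat F-\tau(\theta)\big)\Big(\Lambda_\theta+\frac{\varpi'}{\varpi}\Big)\Big]\varpi\,d\theta=-\int\tau\varpi'\,d\theta=\tau_1+O(\delta)=\sigma_0^2+O(h).$$
By the Cauchy–Schwarz inequality and $E\Lambda_\theta=0$,
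$$n\int E\big(\hat F-\tau(\theta)\big)^2\varpi\,d\theta\ \ge\ \frac{(\sigma_0^2-Ch)^2}{\sigma_0^2+Ch}\ \ge\ \sigma_0^2-C'h .$$
So (4.2) holds for some $\theta$. The last assertion follows from (4.2) and Proposition 2.1. □

By (2.1), inequality (4.2) remains true when $\sigma^2(P)$ is replaced by the actual normalized risk $n\,\mathrm{MSE}(\tilde F_k(x,y))$ of the histogram estimator.

**Remark 2.** The lower bound also holds when NA is replaced by NSD in B1, because the class becomes larger. There is then no matching upper bound for $F_k$, for an elementary reason. Let $P'$ be the law of $Z$, let $P''$ be the law of $W$ with a small fixed $\varepsilon>0$, and let $P=(P'+P'')/2$. Since (1.1) is linear among laws with equal marginals, $P$ is stationary and NSD. It also satisfies B2 and B3. The values of $F_k(x,y)$ under $P$ and $P'$ differ, while $P\ge P'/2$. So no estimator is consistent under both laws.

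For the marginal distribution function $F(x)=F_k(x,\infty)$ this obstruction disappears.

**Corollary 4.1.** *Let $s,\gamma_0,\gamma_1$ be as in Section 2. Consider the strictly stationary NSD sequences whose marginal $F$ has continuous derivatives of orders $1,\dots,s$ bounded by $\gamma_1$, with $F'(x)\ge\gamma_0$. Over this class,*
$$\sup_{\hat F}\inf_P\Big\{F(x)(1-F(x))-nE_P\big(\hat F-F(x)\big)^2\Big\}$$
*has exact order $n^{-1/(s+1)}$.*

*Proof.* If $\psi$ is bounded and nonincreasing, then $\psi(u)\psi(v)$ is superadditive. So $\operatorname{Cov}(\psi(X_i),\psi(X_j))\le0$ for all $i\ne j$. The proofs of Lemma 2.1 and Proposition 2.1 then apply with the second indicator and the overlapping covariance deleted.

For the lower bound on the risk, use the construction with $k=1$ and $y=+\infty$. That is, take $q_y=\Psi_y=0$ and $g_y=\Phi(y)=1$, replace $\{x,y\}$ by $\{x\}$ in $d$ and $\omega$, and take $S=\{0\}$ in Lemma 3.4(c). Then $\nu_0=\varphi(x)$ and $\sigma_0^2=\Phi(x)(1-\Phi(x))$, and the other steps are unchanged. □

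## 5. Conclusion

Under B1–B3, the largest guaranteed reduction of $n\,\mathrm{MSE}$ below the bound $\sigma^2(P)$ has order $n^{-1/(s+1)}$, at every fixed lag and point. With two derivatives, the bandwidth order $n^{-1/3}$ recommended by Kheyri et al. (2020) attains this rate, and no estimator attains a better one. Further smoothness helps, but strictly less than under independence or dependence of fixed finite range. We have determined the order and not the constant. The attained gain is measured from $\sigma^2(P)$, so we do not claim that smoothing beats the histogram estimator for each individual NA law.
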